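\documentclass[11pt]{llncs}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{enumerate}
\usepackage{cite}
\usepackage{times}
\usepackage{hyperref}
\usepackage[a4paper,margin=1in,footskip=0.25in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\miss}{\mathrm{miss}}
\newcommand{\lab}{\mathrm{lab}}
\newcommand{\ind}{\mathbf{1}}
\begin{document}

\title{When Can Greedy Peeling Be Beaten?\\ The $\sqrt{3/2}$ Threshold for Covering Multi-class Inliers by Equal Balls in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Greedy peeling recognizes multi-class inliers by repeatedly finding a dense ball and deleting its points. For any constant $c>1$, it finds in polynomial time $k$ balls of radius $cr$ that cover at least $1-1/e$ times as many points as the best $k$ balls of radius $r$. We determine when this ratio can be improved in high-dimensional Euclidean space. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, a constant ratio above $1-1/e$ is achievable in polynomial time if and only if $c>\sqrt{3/2}$. For $c=\sqrt{3/2}+\epsilon$ with small fixed $\epsilon>0$, we give a deterministic algorithm with ratio $1-1/e+\Omega(\epsilon)$. Under the same assumption, the gain over $1-1/e$ cannot exceed $\epsilon^{\Omega(1)}$. If the Unique Games Conjecture also holds, the best gain is $\Theta(\epsilon)$. When the centers must come from a given set, the same results hold with the threshold $\sqrt3$.
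\end{abstract}

\section{Introduction}
Large datasets usually contain outliers, and their normal data (the inliers) often form several classes. A simple geometric model asks each class to fit in a small ball of the feature space and reports the uncovered points as outliers. For one class, Ding and Ye~\cite{DY18} used core-sets to obtain a bi-criteria approximation in time linear in the input size. For $k$ classes they proposed {\em greedy peeling}: compute one ball, delete the points in it, and repeat. They supported this strategy by experiments and left it without an analysis.

Suppose that the classes share a radius bound $r$. The natural form of peeling then selects, in each round, a ball containing the most remaining points. Core-sets make this step polynomial if the radius may grow by a constant factor $c>1$. The classical analysis of the greedy algorithm~\cite{NWF78} shows that $k$ rounds cover at least $1-1/e$ times as many points as the best $k$ balls of radius $r$.

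That analysis makes no use of geometry. The ratio $1-1/e$ is optimal for arbitrary set systems unless $\mathrm{P}=\mathrm{NP}$~\cite{Fei98}. In general metric spaces with prescribed centers it remains optimal for every $c<3$, because a set system can be encoded by the distances $1$ and $3$~\cite{GK99}. Euclidean balls have much more structure, even in high dimension. So we ask: {\em how much slack in the radius does an efficient algorithm need in order to beat greedy peeling?}

\smallskip
\noindent\textbf{Our main contributions.} We answer this question exactly, for balls of equal radius, with both $k$ and the dimension part of the input. No additional balls are used.
\begin{itemize}
\item For every fixed $0<\epsilon\le1/2$, a deterministic polynomial-time algorithm achieves the ratio $1-1/e+\epsilon/30000$ with $c=\sqrt{3/2}+\epsilon$ (Theorem~\ref{the-alg}). Note that $\sqrt{3/2}\approx1.2247$.
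\item Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no constant ratio above $1-1/e$ is achievable for any $c\le\sqrt{3/2}$, even in dimension $O(\log n)$. More precisely, for small $\epsilon$ the gain at $c=\sqrt{3/2}+\epsilon$ is at most $\epsilon^{\Omega(1)}$. If the Unique Games Conjecture also holds, the gain is $O(\epsilon)$, which matches our algorithm up to a constant factor (Theorem~\ref{the-hard}).
\item If the centers must be chosen from a given set, the same statements hold with $\sqrt3$ in place of $\sqrt{3/2}$ (Theorem~\ref{the-site}).
\end{itemize}

The constant has a simple origin. Take two unit balls whose centers lie at distance $1$ from a common point, in orthogonal directions. The centers are $\sqrt2$ apart. A boundary point of either ball in a third orthogonal direction is at distance $\sqrt{1+1/2}$ from their midpoint. We show that, on average over any fractional covering, this picture is the worst case. An average distance does not yet say how many points a ball covers, so we slide the center randomly between the two old centers. The resulting ball gains more from one of the two sets than it loses from the other. This helps when the two sets are nearly disjoint. When they overlap, we gain instead from negative correlation in the rounding.

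For the lower bound we build instances in which the orthogonal picture is almost exact. The useful centers are words of a random linear code, and each input point is the centroid of a regular simplex of codewords.

\subsection{Other Related Work}
Core-sets for the minimum enclosing ball (MEB) are due to~\cite{BHI02,BC03}. They give bi-criteria approximation schemes for $k$-center with outliers whose running times are exponential in $k$~\cite{BHI02,Ding23}. Finding one dense ball with slack in the radius was studied in~\cite{BES02}. Gao et al.~\cite{GSSV25} used a greedy procedure to compete with unions of $k$ balls, but they output more than $k$ ellipsoids. For $k$-center with outliers in a finite metric, the required number of points can be covered in full with radius factor $3$~\cite{CKMN01}, or even $2$~\cite{CGK16}. We know of no published polynomial-time ratio above $1-1/e$ for our problem with $c<2$.

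On the negative side, Bhore, Chan, and Manurangsi~\cite{BCM26} proved that $1-1/e$ is optimal for coverage by unit boxes in high dimension. The closest work for balls is that of Cohen-Addad, Karthik, and Lee~\cite{CKL22}. Their Johnson Coverage Hypothesis directly implies that $1-1/e$ is optimal for prescribed centers when $c<\sqrt3$. We do not assume that hypothesis, and we use a different embedding, which reaches the threshold and passes it. Lee and Shin~\cite{LS25} studied the related question of whether Euclidean geometry helps for facility location.

We borrow several tools. The algorithm uses pipage rounding~\cite{AS04}, the grouping of fractional centers around clients~\cite{CS03}, min-wise hashing~\cite{Bro97}, and the concave objective of Poisson rounding~\cite{DRY11}. Our moment computation is in the spirit of the Markov type of Hilbert space~\cite{Ball92}. The lower bound starts from the constructions of~\cite{Fei98,AM09} and uses generalized Hamming weights~\cite{Wei91}. Lemma~\ref{lem-lift} adapts the sampling method for dense instances~\cite{AKK99} to a transference statement of the kind found in~\cite{CG16,Sch16}.

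\subsection{Preliminaries}
We write $Ball(z,r)$ for the closed Euclidean ball with center $z$ and radius $r$.

\begin{definition}[Maximum Ball Coverage]
An instance consists of a set $P$ of $n$ points in $\mathbb{R}^d$, an integer $1\le k\le n$, and a radius $r>0$. We denote by $\OPT$ the largest number of points of $P$ in a union of $k$ balls of radius $r$.
\end{definition}

\begin{definition}[Bi-criteria Approximation]
For $c\ge1$ and $\alpha\le1$, a $(c,\alpha)$-approximation is a family of at most $k$ balls of radius $cr$ that covers at least $\alpha\cdot\OPT$ points of $P$.
\end{definition}

The coordinates and $r^2$ are rational, and $\mathrm{poly}(\cdot)$ includes the dependence on their bit length. We use core-sets in the following form.

\begin{lemma}[\cite{BC03}]
\label{lem-core}
Let $\mu>0$, and let $Q$ be a nonempty finite set contained in a ball of radius $R$. Then $Q$ has a subset of at most $\lceil2/\mu\rceil+1$ points whose MEB center $z$ satisfies $Q\subseteq Ball(z,(1+\mu)R)$.
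\end{lemma}

Section~\ref{sec-alg} presents the algorithm and its analyses. Section~\ref{sec-hard} proves the lower bound, and Section~\ref{sec-site} treats prescribed centers.

\section{Our Algorithm and Analyses}
\label{sec-alg}

\subsection{Algorithm for Maximum Ball Coverage}
Fix $0<\epsilon\le1/2$. Let $Z$ be the set of MEB centers of all nonempty subsets of $P$ with at most $\lceil12/\epsilon\rceil+1$ points. A ball centered in $Z$ is {\em small} if its radius is $(1+\epsilon/6)r$, and {\em large} if its radius is $(\sqrt{3/2}+\epsilon)r$. By Lemma~\ref{lem-core}, some $k$ small balls cover at least $\OPT$ points.

We first choose weights $y_B\ge0$ on the small balls, with total weight $k$, that maximize
\begin{equation}
W=\sum_{p\in P}w_p,\qquad\text{where } w_p=\min\{1,Y_p\}\text{ and } Y_p=\sum_{B\ni p}y_B. \label{for-lp}
\end{equation}
This is a linear program, and $W\ge\OPT\ge1$.

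Next we cut the balls into {\em pieces}. For each $B$ with $y_B>0$, cut the interval $[0,y_B]$ at the values $y_Bw_p/Y_p$ for $p\in P\cap B$. Each resulting interval $i$ has a length $y_i>0$, a center $z_i$ (the center of $B$), and a set $S_i$. This set consists of the points $p\in P\cap B$ for which the interval lies in $[0,y_Bw_p/Y_p]$. Discard the pieces with $S_i=\emptyset$. Then
\begin{equation}
\sum_iy_i\le k,\qquad\sum_{i:\,p\in S_i}y_i=w_p\le1\quad\text{for every }p\in P. \label{for-piece}
\end{equation}

Algorithm~\ref{alg1} computes two solutions. The first exploits overlaps between the sets $S_i$. The second is a soft version of peeling, in which a covered point loses weight but is not deleted.

\begin{algorithm}
\caption{Bi-criteria Approximation for Maximum Ball Coverage}
\label{alg1}
\begin{algorithmic}[1]
\REQUIRE An instance $(P,k,r)$ and a parameter $0<\epsilon\le1/2$.
\ENSURE At most $k$ large balls.
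\STATE Solve (\ref{for-lp}) and form the pieces.
\STATE {\em (Grouping.)} Order $P$ as in Lemma~\ref{lem-group}. Put two pieces in the same group if their sets have the same first point. Round by Lemma~\ref{lem-round}, and take the large balls at the centers of the selected pieces.
\STATE {\em (Soft peeling.)} Find weights $x_B\ge0$ on the large balls, with total weight at most $k$, that maximize
\[
\Phi(x)=\sum_{p\in P}\big(1-e^{-X_p}\big),\qquad X_p=\sum_{B\ni p}x_B,
\]
up to an additive error $10^{-5}\epsilon$. Split each weight into parts of size at most $1$, make each part a group, and round by Lemma~\ref{lem-round}.
\STATE Return the solution that covers more points.
\end{algorithmic}
\end{algorithm}

\subsection{Quality Guarantee}

\begin{theorem}
\label{the-alg}
For $0<\epsilon\le1/2$, Algorithm~\ref{alg1} is deterministic, runs in time $n^{O(1/\epsilon)}\mathrm{poly}(d)$, and returns a $\big(\sqrt{3/2}+\epsilon,\ 1-\frac1e+\frac{\epsilon}{30000}\big)$-approximation.
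\end{theorem}

The proof needs four lemmas. The first is a standard form of pipage rounding~\cite{AS04}.

\begin{lemma}
\label{lem-round}
Suppose that weighted subsets of $P$, of total weight at most $k$, are divided into groups of weight at most $1$. Let $y(G,p)$ be the weight of the sets in group $G$ that contain $p$. In polynomial time one can select at most $k$ sets that cover at least $\sum_p\big(1-\prod_G(1-y(G,p))\big)$ points.
\end{lemma}
\begin{proof}
Let $y(G)>0$ be the weight of $G$. Consider the function $\sum_p\big(1-\prod_G(1-t_G\,y(G,p)/y(G))\big)$ of variables $t_G\in[0,1]$, and start from $t_G=y(G)$. The function is convex along any direction that raises one variable and lowers another by the same amount. So we can make all variables but one integral without decreasing the function or changing $\sum_Gt_G$. The function is also nondecreasing, so we round the last variable up. At most $k$ variables now equal $1$. The value is the expected coverage when each of these groups independently selects one set with probability proportional to its weight. We fix these choices by conditional expectations. \qed
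\end{proof}

The rest of the analysis refers to the following random experiment.
\begin{enumerate}[(1)]
\item Pick a point $p$ with probability $w_p/W$.
\item Independently pick two pieces $i,j$ whose sets contain $p$, with probabilities $y_i/w_p$ and $y_j/w_p$.
\item Pick a new point $p'$ uniformly from $S_i$.
\end{enumerate}
The pair $(i,j)$ has a symmetric distribution. Each pair $(p,i)$ with $p\in S_i$ has probability $y_i/W$. Hence $i$ has probability $y_i|S_i|/W$, and $(p',i)$ has the same distribution as $(p,i)$. We measure overlap by
\[
J=\E\,\frac{|S_i\cap S_j|}{|S_i\cup S_j|}.
\]

\begin{lemma}
\label{lem-group}
In polynomial time one can find an order of $P$ for which Step 2 covers at least $(1-\frac1e+\frac J7)W$ points.
\end{lemma}
\begin{proof}
All sets in a group share a point, so each group has weight at most $1$ by (\ref{for-piece}). In a uniformly random order, two fixed sets $S_i,S_j$ have the same first point with probability $|S_i\cap S_j|/|S_i\cup S_j|$. Given a prefix of the order, this probability is $0$ or $1$ if the prefix meets $S_i\cup S_j$, and is unchanged otherwise. By conditional expectations we can therefore find an order in which the random pieces $i,j$ share a group with probability at least $J$.

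Fix $p$ with $w_p>0$. Put $\nu_G=y(G,p)/w_p$ and $s_p=\sum_G\nu_G^2\le1$. Then $\sum_G\nu_G=1$, and $\sum_pw_ps_p\ge JW$ by the choice of the order. The function $t\mapsto1-\prod_G(1-t\nu_G)$ is concave on $[0,1]$ and vanishes at $0$. Using also $1-\nu\le e^{-\nu-\nu^2/2}$, we get
\[
1-\prod_G(1-w_p\nu_G)\ \ge\ w_p\big(1-e^{-1-s_p/2}\big)\ \ge\ w_p\Big(1-\frac1e+\frac{s_p}7\Big).
\]
The last step uses the convexity of $e^{-s/2}$ and $(1-e^{-1/2})/e>1/7$. Now sum over $p$ and apply Lemma~\ref{lem-round}. \qed
\end{proof}

The next lemma is the only place where geometry enters. It replaces a pair of pieces by one random large ball that covers, on average, more than half of each. Its second-moment bound is what makes our final gain linear in $\epsilon$.

\begin{lemma}
\label{lem-slide}
There are distributions $\mathcal D_{ij}=\mathcal D_{ji}$ on the large balls and a function $\zeta=\zeta(p',i)$ with the following property. If we extend the experiment by drawing $B$ from $\mathcal D_{ij}$, then
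\[
2\Pr[p'\in B\mid p',i]\ge1+\frac{\zeta}{56},\qquad\E\zeta\ge\epsilon,\qquad\E\zeta^2\le7\,\E\zeta.
\]
\end{lemma}
\begin{proof}
Scale so that small balls have radius $1$. For $\epsilon\le1/2$ we have $(1+\epsilon/6)^2\sqrt{3/2+\epsilon}\le\sqrt{3/2}+\epsilon$. By Lemma~\ref{lem-core}, the points of $P$ in any ball of radius $\sqrt{3/2+\epsilon}$ therefore lie in one large ball, which we choose by a fixed rule. So it suffices to describe a random ball of squared radius $1+\Gamma$, where $\Gamma=1/2+\epsilon$.

\textbf{Sliding the center.} Fix $i,j$ whose sets intersect, and let $D=\|z_j-z_i\|\le2$. For $0<\lambda<1$ define
\[
z(\lambda)=z_i+\lambda(z_j-z_i),\qquad g(\lambda)=\frac{\lambda D^2}2-\frac{\Gamma}{2\lambda}.
\]
Since $\|p'-z_i\|\le1$, expanding the square shows that
\begin{equation}
\langle p'-z_i,z_j-z_i\rangle\ge g(\lambda)\quad\Longrightarrow\quad\|p'-z(\lambda)\|^2\le1+\Gamma. \label{for-cover}
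\end{equation}
The function $g$ is continuous and strictly increasing, tends to $-\infty$ at $0$, and satisfies
\begin{equation}
g(\lambda)+g(1-\lambda)=\frac{D^2}2-\frac{\Gamma}{2\lambda(1-\lambda)}\le2g(1/2). \label{for-sym}
\end{equation}
For $s\le0$, let $\lambda(s)\in(0,1/2]$ solve $g(\lambda(s))=g(1/2)+s$. For $s>0$, let $\lambda(s)=1-\lambda(-s)$. By (\ref{for-sym}), we have $g(\lambda(s))\le g(1/2)+s$ for every $s$.

Draw $s$ uniformly from $[-56,56]$ and use the center $z(\lambda(s))$. This distribution is symmetric in $i$ and $j$. By (\ref{for-cover}), the point $p'$ is covered whenever $s\le\sigma$, where
\[
\sigma=\langle p'-z_i,z_j-z_i\rangle-g(1/2)=\langle p'-z_i,z_j-z_i\rangle-\frac{D^2}4+\frac12+\epsilon.
\]
As $|\sigma|\le3$, the event $s\le\sigma$ has probability $\frac12(1+\sigma/56)$.

\textbf{The moments.} Define
\begin{equation}
u'=p'-z_i,\quad u=p-z_i,\quad v=p-z_j,\qquad a=\E[u\mid i],\quad b=\E[v\mid p]. \label{for-vec}
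\end{equation}
All these vectors have norm at most $1$. Note that $\E[u'\mid i]=a$ and $\E[u\mid p]=b$. Since $z_j-z_i=u-v$ and $D^2\le2-2\langle u,v\rangle$,
\[
\sigma\ge\epsilon+\langle u',u-v\rangle+\tfrac12\langle u,v\rangle.
\]
Let $\zeta$ be the expectation of the right-hand side given $(p',i)$. This gives the first claim. Explicitly, $\zeta=\epsilon+\xi_1+\xi_2$, where
\[
\xi_1=\big\langle u',\E[a-b\mid i]\big\rangle,\qquad\xi_2=\tfrac12\E[\langle u,b\rangle\mid i].
\]
Set $\Theta=\frac12\E\big(\|a\|^2+\|a-b\|^2\big)\ge0$. Then
\[
\E(\xi_1+\xi_2)=\E\langle a,a-b\rangle+\tfrac12\E\|b\|^2=\Theta,
\]
so $\E\zeta=\epsilon+\Theta\ge\epsilon$. By Jensen's inequality, $\E\xi_1^2\le\E\|a-b\|^2\le2\Theta$ and $\E\xi_2^2\le\frac14\E\|b\|^2\le\Theta$. Hence $\E(\xi_1+\xi_2)^2\le6\Theta$, and $\E\zeta^2\le\epsilon^2+2\epsilon\Theta+6\Theta\le7\,\E\zeta$. \qed
\end{proof}

\begin{lemma}
\label{lem-soft}
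The maximum of $\Phi$ in Step 3 is at least $\Big(1-\frac1e+\frac1{2e}\big(\frac{\epsilon}{112}-36J\big)\Big)W$.
\end{lemma}
\begin{proof}
Give each large ball the weight $k/2$ times the probability that it is the ball $B$ of Lemma~\ref{lem-slide}. For every piece $i$, add weight $y_i/2$ to the large ball centered at $z_i$. Call the resulting weights $x$; their total is at most $k$.

We must avoid counting a point of $S_i\cap S_j$ twice. For a fixed $q\in P$, let $A_q$ be the event that $q\in B\cap S_i$ and that either $q\notin S_j$ or $|S_j|>|S_i|$. Exchanging $i$ and $j$ gives a disjoint event of the same probability. Hence $\Pr[q\in B]\ge2\Pr[A_q]$. For $q\in S_i$ put
\[
h(q,i)=2\Pr[A_q\mid i]\in[0,2],\qquad\rho_i=\frac{k|S_i|}W.
\]
Since $k\Pr[i]=y_i\rho_i$, we obtain $X_q\ge\sum_{i:\,q\in S_i}y_i\,(1+\rho_ih(q,i))/2$. The function $1-e^{-t}$ is concave and vanishes at $0$, and the weights $y_i$ in this sum add up to at most $1$. Writing $h=h(p',i)$ and using $e^{-t}\le1/(et)$, we get
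\begin{equation}
\frac{\Phi(x)}W\ \ge\ \E\big(1-e^{-(1+\rho_ih)/2}\big)\ \ge\ 1-\frac1{2e}\,\E\,\frac4{1+\rho_ih}. \label{for-phi}
\end{equation}
By the Cauchy--Schwarz inequality,
\[
4=\big((2-\sqrt h)+\sqrt h\big)^2\le\big((2-\sqrt h)^2+1/\rho_i\big)(1+\rho_ih).
\]
Moreover $\E(1/\rho_i)=\sum_iy_i/k\le1$. So the last expectation in (\ref{for-phi}) is at most $1+\E(2-\sqrt h)^2$.

Let $\omega=\Pr\big[p'\in S_j\text{ and }|S_j|\le|S_i|\ \big|\ p',i\big]$. When $|S_j|\le|S_i|$ we have $|S_i\cup S_j|\le2|S_i|$, so $\E\omega\le2J$. Lemma~\ref{lem-slide} gives $h\ge1+\delta$ for $\delta=\zeta/56-2\omega$. We claim that
\[
(2-\sqrt h)^2\le1-\delta+2\delta^2.
\]
If $\delta<-1$, the right-hand side exceeds $4$. Otherwise the left-hand side is at most $(2-\sqrt{1+\delta})^2$, and the claim follows from $\sqrt{1+\delta}\ge1+\delta/2-\delta^2/2$. Finally, since $0\le\omega\le1$,
\[
\E(\delta-2\delta^2)\ \ge\ \frac{\E\zeta}{56}-\frac{4\,\E\zeta^2}{56^2}-18\,\E\omega\ \ge\ \frac{\E\zeta}{112}-36J\ \ge\ \frac{\epsilon}{112}-36J.
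\]
Substituting these bounds into (\ref{for-phi}) proves the lemma. \qed
\end{proof}

We can now prove the guarantee in Theorem~\ref{the-alg}. If $J\ge\epsilon/4200$, then Step 2 covers at least $(1-1/e+\epsilon/29400)W$ points by Lemma~\ref{lem-group}. Otherwise $\epsilon/112-36J\ge\epsilon/2800$. Since $1-t\le e^{-t}$, the rounding in Step 3 covers at least $\Phi(x)$ points. By Lemma~\ref{lem-soft} and $W\ge1$, this is at least $\big(1-\frac1e+\frac{\epsilon}{5600e}-10^{-5}\epsilon\big)W$. In both cases the algorithm covers at least
\begin{equation}
\Big(1-\frac1e+\frac{\epsilon}{30000}\Big)W \label{for-final}
\end{equation}
points, and $W\ge\OPT$.

\subsection{Complexity Analyses}
\textbf{Time Complexity.} The set $Z$ has size $n^{O(1/\epsilon)}$, and there are at most $(n+1)|Z|$ pieces. Steps 1 and 2 take time polynomial in these numbers and in the input length. Step 3 maximizes a concave function over a simplex. Its second derivative along any segment of the simplex, parametrized by $[0,1]$, is at most $nk^2$ in absolute value. Hence $O(nk^2/\epsilon)$ Frank--Wolfe iterations, carried out with polynomially many bits, give the required accuracy~\cite{Cla10}. Each iteration finds the large ball of maximum weight, where a point $p$ weighs $e^{-X_p}$. The total time is $n^{O(1/\epsilon)}\mathrm{poly}(d)$, which completes the proof of Theorem~\ref{the-alg}.

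\textbf{Unknown Radius.} In~\cite{DY18} the input specifies an outlier ratio $\gamma$ instead of a radius. Let $r_{\text{opt}}$ be the smallest radius for which $k$ balls cover $(1-\gamma)n$ points, and suppose that $r_{\text{opt}}>0$. Try each distance between $Z$ and $P$ as the small radius, and keep the least one for which $W\ge(1-\gamma)n$. It is at most $(1+\epsilon/6)r_{\text{opt}}$. By (\ref{for-final}), we obtain within the same time bound $k$ balls of radius at most $(\sqrt{3/2}+\epsilon)r_{\text{opt}}$ that cover at least $(1-1/e+\epsilon/30000)(1-\gamma)n$ points.

\section{Hardness at and near the Threshold}
\label{sec-hard}

\begin{theorem}
\label{the-hard}
Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There are constants $a,C,\epsilon_0>0$ such that, for every fixed $0<\epsilon<\epsilon_0$, no randomized polynomial-time algorithm finds a $\big(\sqrt{3/2}+\epsilon,\ 1-\frac1e+C\epsilon^a\big)$-approximation. This holds even in dimension $O_\epsilon(\log n)$. If the Unique Games Conjecture is true, we may take $a=1$.
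\end{theorem}

Letting $\epsilon$ tend to $0$ and using Theorem~\ref{the-alg}, we obtain the exact threshold.

\begin{corollary}
Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and fix $c\ge1$. A polynomial-time $(c,\alpha)$-approximation exists for some constant $\alpha>1-1/e$ if and only if $c>\sqrt{3/2}$.
\end{corollary}

We take a hard hypergraph and use its vertices as random labels for the words of a linear code. Each line of the code whose labels form an edge produces one input point.

\subsection{Hard Hypergraphs}
For a hypergraph $(V,E)$ and $S\subseteq V$, let $\miss(S)$ be the fraction of edges disjoint from $S$. The constructions in the next lemma follow Feige~\cite{Fei98} and Austrin and Mossel~\cite{AM09}. We include the proof because we need the size of the edges and a bound for sets $S$ of every size.

\begin{lemma}
\label{lem-hyper}
For every fixed $0<\eta\le1/100$ there is an integer $2\le L\le\eta^{-O(1)}$ such that, given an $L$-uniform hypergraph $(V,E)$ without repeated edges and an integer $1\le k_0\le|V|$, it is NP-hard to distinguish the following cases.
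\begin{description}
\item[Yes:] some set $S$ of $k_0$ vertices has $\miss(S)\le\eta$.
\item[No:] every $S\subseteq V$ satisfies $\miss(S)+\frac{|S|}{ek_0}\ge\frac2e-\eta$.
\end{description}
Under the Unique Games Conjecture we may take $L=O(1/\eta)$.
\end{lemma}
\begin{proof}
It suffices to construct a list of edges of size less than $L$, with repetitions allowed, such that the Yes condition holds and, in the No case,
\begin{equation}
\miss(S)\ge e^{-\beta}-3\eta/4\qquad\text{whenever }|S|=\beta k_0\le2k_0. \label{for-miss}
\end{equation}
Indeed, repeat the list until it has at least $8k_0/\eta$ edges, and pad each edge to size $L$ with new private vertices. Any $2k_0$ private vertices meet at most an $\eta/4$ fraction of the edges, and $e^{-\beta}\ge(2-\beta)/e$. For $|S|>2k_0$ the No condition is trivial.

A {\em projection game} is a bi-regular bipartite graph on $U\cup U'$ with a map $\pi:\Sigma\to\Sigma$ on each edge. We call these edges constraints. A constraint is satisfied if $\pi$ sends the label of its end in $U$ to the label of its end in $U'$. The value of the game is the largest fraction of constraints satisfied by a labeling.

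\textbf{The first construction.} For small fixed $\sigma>0$, it is NP-hard to distinguish games of value $1$ from games of value at most $\sigma$, with $|\Sigma|\le\sigma^{-O(1)}$~\cite{ALMSS98,Raz98,Fei98}. Put $h=\lceil8/\eta\rceil+1$, $t=8h/\eta$, and $\sigma=\eta/(4h^2t^2)$. The vertex set is $U\times\Sigma$, and $k_0=|U|$. To generate an edge, choose $u'\in U'$, then $h$ independent constraints $(u_i,\pi_i)$ at $u'$, and a map $\chi:\Sigma\to\{1,\dots,h\}$, all uniformly. The edge is $\{(u_i,a):1\le i\le h,\ \chi(\pi_i(a))=i\}$. We may take $L=h|\Sigma|+1$. A labeling that satisfies all constraints meets every edge.

Suppose that the value is at most $\sigma$ and $|S|=\beta k_0\le2k_0$. Let $S_u=\{a:(u,a)\in S\}$. Some $|S_{u_i}|$ exceeds $t$ with probability at most $2h/t=\eta/4$.

For $i\ne j$, the probability that $|S_{u_i}|,|S_{u_j}|\le t$ and that $\pi_i(S_{u_i})$ meets $\pi_j(S_{u_j})$ is at most $t^2\sigma$. To see this, label each $u$ by a random element of $S_u$. Label each $u'$ by choosing a random constraint $(u,\pi)$ at $u'$ and projecting a fresh random element of $S_u$. Empty sets give arbitrary labels. The expected fraction of satisfied constraints is at least $t^{-2}$ times the probability in question.

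So the sets $\pi_i(S_{u_i})$ are pairwise disjoint except with probability $\eta/2$. When they are, the edge misses $S$ with probability at least $(1-1/h)^{\sum_i|S_{u_i}|}$ over $\chi$. By Jensen's inequality, the expectation of this quantity is at least $(1-1/h)^{h\beta}\ge e^{-\beta}-\eta/4$. This proves (\ref{for-miss}).

\textbf{The second construction.} The Unique Games Conjecture~\cite{Kho02}, in its standard bi-regular form, states the following. For every $\sigma>0$ there is an alphabet $\Sigma$ for which it is NP-hard to distinguish value at least $1-\sigma$ from value at most $\sigma$, even when all maps $\pi$ are bijections.

Let $h=\Theta(1/\eta)$ be a sufficiently large prime. Define a distribution $\nu$ on $\F_h^{h+1}$ as follows. With probability $1/h$, output a uniform vector. Otherwise output $(a,b,b+a,\dots,b+(h-1)a)$ for uniform $a,b$; this vector always contains a zero. The distribution $\nu$ has full support, and its coordinates are uniform and pairwise independent.

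The vertex set is $U\times\F_h^\Sigma$, and $k_0$ is a $1/h$ fraction of its size. To generate an edge, choose $u'$ and $h+1$ independent constraints $(u_i,\pi_i)$ at $u'$. Choose $x_0,\dots,x_h\in\F_h^\Sigma$ by drawing each coordinate of the tuple independently from $\nu$. The edge is $\{(u_i,x_i\circ\pi_i):0\le i\le h\}$. Given a labeling of value at least $1-\sigma$, take all $(u,x)$ such that $x$ vanishes at the label of $u$. These $k_0$ vertices miss at most a $1/h+(h+1)\sigma$ fraction of the edges.

For the No case we use the invariance theorem for pairwise independent distributions of full support~\cite{Mos10,AM09}. It gives $\tau>0$ and $D$, depending only on $\nu$ and $\eta$, with the following property. If all degree-$D$ influences of $g:\F_h^\Sigma\to[0,1]$ are below $\tau$, then $|\E\prod_ig(x_i)-(\E g)^{h+1}|\le\eta/4$.

Let $f_u(x)=\ind[(u,x)\notin S]$, and let $g_{u'}(x)$ be the average of $f_u(x\circ\pi)$ over the constraints at $u'$. Then $\miss(S)=\E\prod_ig_{u'}(x_i)$. Suppose that a coordinate has degree-$D$ influence at least $\tau$ on $g_{u'}$. By convexity, for at least a $\tau/2$ fraction of the constraints at $u'$, the corresponding coordinate has degree-$D$ influence at least $\tau/2$ on $f_u$. Each $f_u$ has at most $2D/\tau$ such coordinates. Labeling by these coordinates at random shows that the fraction of such $u'$ is at most $4D\sigma/\tau^2$. Choose $\sigma$ so that both this number and $(h+1)\sigma$ are at most $\eta/4$. Jensen's inequality now gives $\miss(S)\ge(1-\beta/h)^{h+1}-\eta/2\ge e^{-\beta}-O(1/h)-\eta/2$. This proves (\ref{for-miss}) with $L=h+2$. \qed
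\end{proof}

\subsection{Codes and Random Labels}
The {\em support} of a subspace of $\F_q^m$ is the set of coordinates on which it is not identically zero.

\begin{lemma}
\label{lem-code}
Fix a prime $q$ and $0<\xi<1/2$. Given a large integer $T$, one can construct the following in time $T^{O(1)}$, with probability at least $1-3/T$: integers $w\le m=O(\log T)$, a linear code $\mathcal C\subseteq\F_q^m$, and a set $\mathcal U\subseteq\mathcal C\cap\{0,1\}^m$ of $T$ vectors, such that
\begin{enumerate}[(i)]
\item every $u\in\mathcal U$ has exactly $w$ ones and has first coordinate $1$;
\item for $1\le j\le10$, every $j$-dimensional subspace of $\mathcal C$ has support of size at least $(1-\xi)jw$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose a constant $K=q^b\ge10$ with $(2eq^{10}K)^{1-\xi}\le K/q^2$. Put $w=b+\lceil\log_q(2T)\rceil$ and $m=Kw$. Let $\mathcal C$ be the kernel of a uniformly random $(b-1)w\times m$ matrix. All of $\F_q^m$ can be listed in time $T^{O(1)}$.

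For $s=(1-\xi)jw$, at most $(em/s)^sq^{js}\le(K/q^2)^{jw}$ subspaces of dimension $j$ have support of size at most $s$. Each lies in $\mathcal C$ with probability $(K/q)^{-jw}$. Thus (ii) fails with probability at most $\sum_jq^{-jw}\le1/T$.

Split the coordinates into $w$ parts of size $K$. Consider the $K^{w-1}$ zero-one vectors that have one $1$ in each part and have first coordinate $1$. Any two are linearly independent, so they belong to $\mathcal C$ pairwise independently. The expected number in $\mathcal C$ is $q^{w-b}\ge2T$. By Chebyshev's inequality, fewer than $T$ belong to $\mathcal C$ with probability at most $2/T$. \qed
\end{proof}

A {\em line} is a set $x+\F_qu$ with $x\in\mathcal C$ and {\em direction} $u\in\mathcal U$. Let $N=|\mathcal C|\ge T$. Each codeword is on $T$ lines, two lines share at most one codeword, and there are $\Lambda=NT/q$ lines. The first coordinate divides $\mathcal C$ into $q$ classes of size $M=N/q$. Each line has one codeword in each class, and we write it as $(x_1,\dots,x_q)$ in the order of the classes.

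Give each codeword $x$ an independent label $\lab(x)$, drawn from a distribution $\mu$ on a finite set $A$. Let $Q:A^q\to[0,Q_0]$ be a penalty function, where $Q_0\ge1$. For $F\subseteq\mathcal C$, define
\[
\Psi(F)=\frac{|F|}M+\E_{(x_1,\dots,x_q)}\Big[Q\big(\lab(x_1),\dots,\lab(x_q)\big)\prod_{t}\ind[x_t\notin F]\Big],
\]
where the line is uniformly random. Compare it with
\[
\psi=\min_{A_1,\dots,A_q\subseteq A}\Big(\sum_t\mu(A_t)+\E_{a\sim\mu^q}\Big[Q(a)\prod_t\ind[a_t\notin A_t]\Big]\Big).
\]
The next lemma says that seeing all the labels before choosing $F$ gives almost no advantage over $\psi$.

\begin{lemma}
\label{lem-lift}
Fix $q$ and let $0<\Delta<1$. If $T$ exceeds a suitable polynomial in $|A|$, $Q_0$, and $1/\Delta$, then with probability at least $0.99$ we have $\Psi(F)\ge\psi-\Delta$ for all $F\subseteq\mathcal C$.
\end{lemma}
\begin{proof}
A {\em strategy} $G$ assigns a set $G_x\subseteq A$ to every codeword $x$. For $0\le t\le q$, choose a random line, draw fresh letters $a_1,\dots,a_t$ from $\mu$, and put $a_j=\lab(x_j)$ for $j>t$. Let $\Psi_t(G)$ be the expectation of
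\[
\sum_j\ind[a_j\in G_{x_j}]+Q(a_1,\dots,a_q)\prod_j\ind[a_j\notin G_{x_j}].
\]
Taking $G_x=A$ on $F$ and $G_x=\emptyset$ elsewhere shows that $\Psi(F)\ge\min\Psi_0$. Considering each line separately shows that $\min\Psi_q\ge\psi$. It remains to prove that $\min\Psi_{t-1}\ge\min\Psi_t-\Delta/q$ with high probability, for each $t$.

Condition on all labels outside class $t$, and fix a strategy $G'$ outside that class. For a line $\ell$ and $a\in A$, let $f(\ell,a)\in[0,Q_0]$ be the expectation of $Q(a_1,\dots,a_q)\prod_{j\ne t}\ind[a_j\notin G'_{x_j}]$ given $\ell$ and $a_t=a$. For $x$ in class $t$, put $s(x,a)=\frac1T\sum_{\ell\ni x}f(\ell,a)$. When $G'$ is completed optimally, $\Psi_{t-1}$ and $\Psi_t$ equal a common term plus, respectively,
\begin{equation}
\frac1M\sum_x\min\{1,s(x,\lab(x))\}\qquad\text{and}\qquad\frac1M\sum_x\E_{a\sim\mu}\min\{1,s(x,a)\}. \label{for-two}
\end{equation}
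We show that these two quantities are close for all $G'$ at once.

Choose $0<\sigma<1/3$, inverse polynomial in $|A|/\Delta$, with $3\sigma\big(|A|+\ln\frac e{3\sigma}\big)\le\Delta^2/(4q^3)$. Let $R$ contain each codeword outside class $t$ independently with probability $\sigma$, and put
\[
\hat s(x,a)=\frac1{T\sigma^{q-1}}\sum_{\ell\ni x:\ \ell\setminus\{x\}\subseteq R}f(\ell,a).
\]
The lines through $x$ are otherwise disjoint. So $\hat s(x,a)$ has mean $s(x,a)$ and variance at most $Q_0^2/(T\sigma^{q-1})$. By Markov's inequality, some $R$ satisfies both $|R|\le3\sigma N$ and
\[
\frac1M\sum_x\sum_a|\hat s(x,a)-s(x,a)|\le\frac{3|A|Q_0}{\sqrt{T\sigma^{q-1}}}\le\frac{\Delta}{4q},
\]
where the last inequality holds for large enough $T$. Replacing $s$ by this $\hat s$ changes each quantity in (\ref{for-two}) by at most $\Delta/(4q)$.

The function $\hat s$ is determined by $R$ and the restriction of $G'$ to $R$. It therefore belongs to a family that does not depend on the labels in class $t$ and has size at most
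\[
\big(e2^{|A|}/(3\sigma)\big)^{3\sigma N}\le\exp\big(N\Delta^2/(4q^3)\big).
\]
For a fixed member of the family, Hoeffding's inequality shows that the two quantities differ by more than $\Delta/(2q)$ with probability at most $2\exp(-N\Delta^2/(2q^3))$. A union bound over the family and over $t$ completes the proof, because $N\ge T$. \qed
\end{proof}

\subsection{The Point Set}
\label{sec-points}
Take an instance $(V,E,k_0)$ from Lemma~\ref{lem-hyper}. Fix a prime $q\ge L^2/\eta$. Fix $0<\xi\le1/(40L)$ so small that
\begin{equation}
\sqrt{3\xi}+\sqrt{\frac12-\frac1{4L}+3\xi}<\sqrt{\frac{1-\xi}2}. \label{for-xi}
\end{equation}
Apply Lemma~\ref{lem-code} with $T$ equal to a sufficiently large polynomial in $|V|$.

Let $\theta=\eta/(40q^2|V|)$. Independently, each codeword receives each label $v\in V$ with probability $\theta$, and is {\em blank} with the remaining probability $1-\theta|V|\ge1/2$. We {\em keep} a line if exactly $L$ of its codewords are non-blank and their labels form an edge of $E$. Let $\kappa\ge\theta^L2^{-q}$ be the probability of keeping a given line. Note that $1/\kappa$ is polynomial in $|V|$ and does not depend on $T$. Given that a line is kept, its labels form a uniformly random edge, placed on the line by a uniformly random injection.

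Map $x\in\F_q^m$ to $\varphi(x)\in\mathbb R^{qm}$ by replacing each coordinate with the corresponding standard basis vector of $\mathbb R^q$, which we call a {\em block}. For a kept line $\ell$, let $p_\ell$ be the average of $\varphi(x)$ over its $L$ non-blank codewords. The instance is
\[
P=\{p_\ell:\ell\text{ is kept}\},\qquad k=\lfloor(1+\eta)\theta k_0N\rfloor,\qquad r^2=(1-1/L)w.
\]
On the support of the direction of $\ell$, each block of $p_\ell$ is an average of $L$ distinct basis vectors. Elsewhere each block is a basis vector. By Lemma~\ref{lem-code}(ii), distinct lines give distinct points.

The {\em star} of a codeword $x$ is the set of points $p_\ell$ with $x\in\ell$. If $x$ is non-blank, every point of its star is at distance exactly $r$ from $\varphi(x)$. The next lemma shows that a ball of radius slightly above $\sqrt{3/2}\,r$ meets essentially a bounded number of stars, and takes many points from at most one non-blank star.

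\begin{lemma}
\label{lem-geom}
Let $B$ be any ball of squared radius at most $\big(\frac32+\frac1{4L}\big)r^2$.
\begin{enumerate}[(a)]
\item All but at most $4q^8$ points of $P\cap B$ lie in the stars of at most $4q$ codewords.
\item At most one non-blank codeword has $1/\xi$ or more points of its star in $B$.
\end{enumerate}
\end{lemma}
\begin{proof}
Divide all squared distances by $w$, so that $r^2=1-1/L$. Write $B=Ball(z,R)$. Then
\[
R^2\le\frac32-\frac5{4L}=r^2+\frac12-\frac1{4L}.
\]
The variance of a finite subset of $B$, that is, the mean squared distance to its centroid, is at most $R^2$.

(a) Call two lines $x+\F_qu$ and $x'+\F_qu'$ {\em skew} if they are disjoint and $u\ne u'$. Then $u,u',x'-x$ are linearly independent. By Lemma~\ref{lem-code}, the supports of $u$ and $u'$ have a symmetric difference of size at least $(2-4\xi)w$. Each of these blocks contributes at least $(1-1/L)/w$ to the squared distance between the points of the two lines. Outside both supports, $x$ and $x'$ differ in at least $(1-3\xi)w$ coordinates, each contributing $2/w$. So the squared distance is at least $4-2/L-10\xi$. The points of five pairwise skew lines would have variance at least $\frac25(4-2/L-10\xi)>R^2$. Hence a maximal family of pairwise skew lines with points in $B$ has at most four members. Every other line with a point in $B$ meets one of them or is parallel to one of them.

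It remains to bound the number of parallel lines. Suppose that ten lines $x_j+\F_qu$ have points in $B$, and that $u,x_2-x_1,\dots,x_{10}-x_1$ are linearly independent. Outside the support of $u$, there are at least $(9-10\xi)w$ coordinates on which the $x_j$ do not all agree. Ten basis vectors that are not all equal have variance at least $1-0.9^2-0.1^2=0.18$. So the ten points have variance at least $0.18(9-10\xi)>3/2$, a contradiction. The lines of direction $u$ with points in $B$ thus lie in an affine subspace of dimension at most $9$, and there are at most $q^8$ of them. This proves (a).

(b) Suppose that $x$ is non-blank and that $B$ contains $h\ge1/\xi$ points $\varphi(x)+v_1,\dots,\varphi(x)+v_h$ of its star. Each $v_j$ has squared norm $r^2$, spread equally over the $w$ blocks of its direction. Two different directions share at most $2\xi w$ coordinates, so $\langle v_j,v_{j'}\rangle\le2\xi$ for $j\ne j'$. The average $\bar v$ therefore satisfies $\|\bar v\|^2\le3\xi$. Averaging the squared distances to $z$ gives
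\[
R^2\ge r^2-\|\bar v\|^2+\|\varphi(x)+\bar v-z\|^2.
\]
By (\ref{for-xi}), it follows that $\|\varphi(x)-z\|<\sqrt{(1-\xi)/2}$. The images of distinct codewords are at distance at least $\sqrt{2(1-\xi)}$, so only one codeword can have this property. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{the-hard}}
\label{sec-hardproof}
We first record two facts that hold with probability at least $0.99$ for large $T$.

First, $|P|=(1\pm\eta)\kappa\Lambda$. Each line meets at most $qT$ lines, including itself, so the variance of $|P|$ is at most $qT\kappa\Lambda$. By Chebyshev's inequality the failure probability is at most $q^2/(\eta^2\kappa N)$. In particular $n=|P|\ge T$, and the dimension $qm$ is $O(\log n)$.

Second, every blank codeword has at most $4\kappa T$ points in its star. Given that $x$ is blank, its $T$ lines are kept independently, each with probability at most $2\kappa$. By the Chernoff bound, the total failure probability is at most $Ne^{-2\kappa T/3}$, and $N=T^{O(1)}$.

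\textbf{Yes case.} Let $S$ be the set given by Lemma~\ref{lem-hyper}. Take the balls $Ball(\varphi(x),r)$ with $\lab(x)\in S$. Their number is binomial with mean $\theta k_0N$, so it is at most $k$ with high probability. The expected number of kept lines carrying a label from $S$ is at least $(1-\eta)\kappa\Lambda$, and the same variance bound applies. Hence with high probability
\begin{equation}
\OPT\ge(1-2\eta)\kappa\Lambda. \label{for-yes}
\end{equation}

\textbf{No case.} Put $H=eq\theta k_0<1$. Apply Lemma~\ref{lem-lift} with $\Delta=\eta H$, and with $Q=H/\kappa$ on the label patterns of kept lines and $Q=0$ elsewhere.

To bound $\psi$, fix $A_1,\dots,A_q$. Choose a uniformly random map $\iota:V\to\{1,\dots,q\}$ and let $S=\{v:v\in A_{\iota(v)}\}$. Then
\[
\sum_t\mu(A_t)\ge\theta q\,\E|S|=H\,\frac{\E|S|}{ek_0}.
\]
On a given edge, $\iota$ fails to be injective with probability at most $L^2/q\le\eta$, and otherwise it is a uniformly random injection. So the penalty term of $\psi$ is at least $H(\E\,\miss(S)-\eta)$, provided that no $A_t$ contains the blank label. If some $A_t$ does contain it, the first term alone is at least $1/2>H$. In both cases the No condition of Lemma~\ref{lem-hyper} gives $\psi\ge H(2/e-2\eta)$.

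Let $n(F)$ be the number of points of $P$ outside the stars of a set $F\subseteq\mathcal C$. With probability at least $0.99$, every $F$ satisfies
\[
\frac{\Psi(F)}H=\frac{|F|}{e\theta k_0N}+\frac{n(F)}{\kappa\Lambda}\ge\frac2e-3\eta.
\]
Consequently,
\begin{equation}
n(F)\ge\Big(\frac1e-4\eta\Big)\kappa\Lambda\qquad\text{whenever }|F|\le k. \label{for-no}
\end{equation}

Now take any $k$ balls of squared radius $(\frac32+\frac1{4L})r^2$. By Lemma~\ref{lem-geom}, the points of $P$ in each ball lie in a single star, with at most
\[
4q\max\{4\kappa T,1/\xi\}+4q^8\le20q\kappa T
\]
exceptions. Over all the balls there are at most $20q\kappa Tk\le40q^2\theta k_0\kappa\Lambda\le\eta\kappa\Lambda$ exceptions. By (\ref{for-no}) and $|P|\le(1+\eta)\kappa\Lambda$, the balls cover at most $(1-1/e+6\eta)\kappa\Lambda$ points.

Since $(1-1/e+8\eta)(1-2\eta)>1-1/e+6\eta$, a $(c,1-1/e+8\eta)$-approximation with $c^2\le\frac32+\frac1{4L}$ distinguishes the two cases with bounded error. The choice $c=\sqrt{3/2}+\epsilon$ is allowed whenever $\epsilon\le1/(16L)$. Lemma~\ref{lem-hyper} meets this condition with $\eta=O(\epsilon^a)$ for an absolute constant $a>0$, and with $\eta=O(\epsilon)$ under the Unique Games Conjecture. This proves Theorem~\ref{the-hard}.

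\section{Extension for Prescribed Centers}
\label{sec-site}
Suppose that the input also contains a finite set $Z\subseteq\mathbb R^d$, and that both the optimum and the algorithm must place their centers in $Z$. A center can no longer slide, and the threshold changes.

\begin{theorem}
\label{the-site}
For prescribed centers and $0<\epsilon\le1/2$, a $\big(\sqrt3+\epsilon,\ 1-\frac1e+\frac{\epsilon}{30000}\big)$-approximation can be computed deterministically in time polynomial in the input length and $1/\epsilon$. Theorem~\ref{the-hard} holds for prescribed centers with $\sqrt3$ in place of $\sqrt{3/2}$, under the same assumptions.
\end{theorem}
\begin{proof}
We may assume $\OPT\ge1$. Run Algorithm~\ref{alg1} with the given set $Z$, small radius $r$, and large radius $(\sqrt3+\epsilon)r$. Only Lemma~\ref{lem-slide} needs a new proof. Scale so that $r=1$. In the notation (\ref{for-vec}), we have $p'-z_j=u'-u+v$, and therefore
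\[
\E\|p'-z_j\|^2\le3-2\E\|a\|^2-2\E\|b\|^2+2\E\langle a,b\rangle\le3.
\]
Let $\mathcal D_{ij}$ choose the large ball at $z_i$ or at $z_j$ with equal probability. Put
\[
\zeta=4\Pr\big[\|p'-z_j\|^2\le3+\epsilon\ \big|\ p',i\big]\in[0,4].
\]
Then $2\Pr[p'\in B\mid p',i]\ge1+\zeta/4$ and $\E\zeta^2\le4\,\E\zeta$. Markov's inequality gives $\E\zeta\ge4\epsilon/(3+\epsilon)\ge\epsilon$. So all three claims of Lemma~\ref{lem-slide} hold.

For the lower bound, use the instance of Section~\ref{sec-points} with $Z=\{\varphi(x):x\text{ is non-blank}\}$. The bound (\ref{for-yes}) is unchanged. If a codeword $x$ is not on a kept line $\ell$, then it differs from the codewords of $\ell$ in at least $(1-2\xi)w$ coordinates outside the support of the direction of $\ell$. Hence
\[
\|p_\ell-\varphi(x)\|^2\ge\Big(3-\frac1L-4\xi\Big)w>\Big(3+\frac1{4L}\Big)r^2.
\]
For $\epsilon\le1/(16L)$, a ball of radius $(\sqrt3+\epsilon)r$ centered in $Z$ thus covers only its own star. The bound (\ref{for-no}) then finishes the proof as in Section~\ref{sec-hardproof}. \qed
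\end{proof}

\section{Conclusion}
Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, greedy peeling with equal balls has the best possible coverage ratio for every radius factor $1<c\le\sqrt{3/2}$, and its ratio $1-1/e$ can be beaten for every larger $c$. If the Unique Games Conjecture also holds, the best ratio leaves $1-1/e$ at a linear rate. For prescribed centers the threshold is $\sqrt3$. Our results concern polynomial time in the worst case: we have not optimized the constant in the gain, and our algorithm is far from the linear running time of~\cite{DY18}. Determining the best ratio for $c$ well above the threshold remains open.

\end{document}
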